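# Least Favourable Spectra for Least-Squares Regression over Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning rates for spectral algorithms are commonly proved under a source condition of order $\zeta$ and a bound $c_\gamma\lambda^{-\gamma}$ on the effective dimension. We ask which covariance spectra are the hardest under these assumptions, and we answer this for $2\zeta+\gamma>1$. The hardest spectra are never power laws: their rescaled eigenvalues concentrate on a discrete set of levels. For the excess risk, the limiting spectrum is unique. It has one level if $2\zeta+\gamma\ge1+\sqrt{1-\gamma}$, infinitely many if $\zeta+\gamma\le1$, and finitely many, but at least two, otherwise. As a consequence, classical algorithms can attain the minimax risk with its exact constant. Ridge regression does so if and only if $2\zeta+\gamma=2$, iterated ridge regression and gradient methods do so on explicit curves, and principal component regression never does. The results cover non-attainable targets and misspecified models.

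## 1 Introduction

Let $H$ be an infinite-dimensional separable real Hilbert space. We observe independent pairs $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ from an unknown distribution $\rho$ on $H\times\mathbb R$, with $\|x\|_H\le\kappa$ almost surely and $\mathbb Ey^2<\infty$. Let $\rho_X$ be the law of $x$, let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$, and put $f_\rho(x)=\mathbb E[y|x]$. The target of least-squares regression is $f_H$, the projection of $f_\rho$ onto the closure of the linear functions in $L^2_{\rho_X}$. A linear predictor $f$ has excess risk $\|f-f_H\|_\rho^2$.

Lin, Rudi, Rosasco and Cevher [1] analysed spectral algorithms for this problem. They used a source condition on $f_H$ and the capacity assumption
$$\mathcal N(\lambda):=\operatorname{tr}\big(\mathcal T(\mathcal T+\lambda)^{-1}\big)\le c_\gamma\lambda^{-\gamma}\quad\text{for all }\lambda>0,\tag{1}$$
where $\mathcal T=\mathbb E[x\otimes x]$. For a source condition of order $\zeta$ with $2\zeta+\gamma>1$, they obtained the excess risk rate $n^{-2\zeta/(2\zeta+\gamma)}$.

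Assumption (1) is usually read as a substitute for the eigenvalue decay $\sigma_j\asymp j^{-1/\gamma}$. There is a structural difference, however. If each eigenvalue is bounded separately, all of them can be raised to their bounds at once. Under (1) they share a budget at every scale $\lambda$, so removing eigenvalues in one place makes room for more in another. This leads to our question: *which spectrum makes learning hardest under (1)?*

Rates cannot decide this, since many spectra give the same rate. We therefore work with exact asymptotic risks. We show that the hardest spectra are the solutions of a linear program over measures, whose dual variables are operator monotone functions. Our main result describes these solutions. They are discrete, and for the excess risk the number of their atoms undergoes two phase transitions. Because they are discrete, an optimal filter has to agree with Pinsker's filter only at isolated points, and we determine when the classical algorithms are optimal.

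## 2 Kernel Methods and Notations

*Kernel Methods.* Regression with a bounded kernel is covered by taking $H$ to be its reproducing kernel Hilbert space and $x$ the feature vector of the input. We assume nothing further about the eigenfunctions.

*Notations and Auxiliary Operators.* Let $\mathcal S_\rho:H\to L^2_{\rho_X}$ send $\omega$ to $\langle\omega,\cdot\rangle_H$. Then $\mathcal T=\mathcal S_\rho^*\mathcal S_\rho$ and $\mathcal S_\rho^*f_\rho=\mathcal S_\rho^*f_H$. Put $\mathcal L=\mathcal S_\rho\mathcal S_\rho^*$. The empirical counterparts are
$$\mathcal T_{\mathbf x}=\frac1n\sum_i x_i\otimes x_i,\qquad \mathcal S_{\mathbf x}^*\mathbf y=\frac1n\sum_iy_ix_i .$$
As in [1], the loss is $\|\mathcal L^{-a}(\hat f-f_H)\|_\rho^2$. It is $+\infty$ if $\hat f-f_H$ is outside the range of $\mathcal L^a$. Throughout,
$$0<\gamma<1,\qquad 0\le a\le\tfrac12,\qquad \zeta>a,\qquad 2\zeta+\gamma>1,$$
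and we write
$$s=\zeta-a,\qquad b=2a+\gamma,\qquad \theta=\frac{2s}{2s+b}=\frac{2s}{2\zeta+\gamma},\qquad m(t)=t^{-t}(1-t)^{-(1-t)} .$$

For a positive measure $\mu$ on $(0,\infty)$, let
$$N_\mu(t)=\int\frac u{u+t}\,d\mu(u),\qquad \mathcal M_\gamma=\{\mu:\ N_\mu(t)\le t^{-\gamma}\text{ for all }t>0\}.$$
If $\sigma_j$ are the positive eigenvalues of $\mathcal T$, its *spectrum at scale $\lambda$* is
$$\mu_{\mathcal T,\lambda}=c_\gamma^{-1}\lambda^\gamma\sum_j\delta_{\sigma_j/\lambda}.$$
Thus (1) says exactly that $\mu_{\mathcal T,\lambda}\in\mathcal M_\gamma$. Convergence of measures means vague convergence on $(0,\infty)$. The function $N_\mu$ is analytic and determines $\mu$. In particular, $N_\mu(t)\equiv t^{-\gamma}$ holds only for the power law $\pi^{-1}\sin(\pi\gamma)u^{-\gamma-1}du$.

## 3 Spectral Algorithms and Their Profiles

Exact risks depend on the shape of a filter at its own scale.

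**Definition 3.1.** A *profile* is a function $h(u)=ug(u)$ on $[0,\infty)$ such that $u^s(1-h(u))$ has a finite limit at infinity, and either $g$ is continuous or $h=\mathbf 1_{[1,\infty)}$ with $g(0)=0$. Functions $\mathcal G_\lambda$ on $[0,\kappa^2]$ with $\sup_{\lambda,u}\lambda|\mathcal G_\lambda(u)|<\infty$ form a *filter with profile $h$* if $g_\lambda(u)=\lambda\mathcal G_\lambda(\lambda u)$ satisfies
$$\sup_{0\le u\le\kappa^2/\lambda}(1+u)^{1+s}|g_\lambda(u)-g(u)|\to0\qquad(\lambda\to0).\tag{2}$$

**Algorithm 1.** Given a filter and $\lambda$, compute $\omega^{\mathbf z}_\lambda=\mathcal G_\lambda(\mathcal T_{\mathbf x})\mathcal S^*_{\mathbf x}\mathbf y$ and return $f^{\mathbf z}_\lambda=\langle\omega_\lambda^{\mathbf z},\cdot\rangle_H$.

**Example 3.1 (Spectral cut-off).** Principal component regression has $h=\mathbf 1_{[1,\infty)}$.

**Example 3.2 (Gradient methods).** Run $t$ steps of size $\eta\le\kappa^{-2}$ and put $\lambda=(\eta t)^{-1}$. The profile is $h(u)=1-e^{-u}$. Condition (2) follows from $0\le e^{-u}-(1-u/t)^t\le u^2e^{-u}/t$ on $[0,t]$.

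**Example 3.3 ((Iterated) ridge regression).** With $l\ge s$ iterations, $h(u)=1-(1+u)^{-l}$. Ridge regression is $l=1$.

**Example 3.4 (Pinsker's filter [2]).** This has profile $h_*(u)=(1-u^{-s})_+$.

Except in Example 3.2, $g_\lambda=g$. To each profile we attach a bias constant and a variance constant,
$$\beta(h)=\sup_{u>0}u^{2s}(1-h(u))^2,\qquad V(h)=\sup_{\mu\in\mathcal M_\gamma}\int u^{-2a}h(u)^2d\mu(u).\tag{3}$$
We write $V_*=V(h_*)$. A measure attaining $V_*$ is called an *extremal spectrum*, and its atoms are called *levels*.

## 4 Minimax Results

### 4.1 Assumptions

**Assumption 1.** $\operatorname{Var}(y|x)\le Q^2$ almost surely.

**Assumption 2.** $\mathbb E[(f_H(x)-f_\rho(x))^2\,x\otimes x]\preceq B^2\mathcal T$, and $f_H=\mathcal L^\zeta g_0$ with $\|g_0\|_\rho\le R$.

**Assumption 3.** The capacity bound (1) holds.

These are the assumptions of [1] for Hölder source conditions, with the moment condition on $y$ weakened to a variance bound. We fix $R,c_\gamma>0$ and $Q,B\ge0$ with
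$$\Gamma:=Q^2+B^2>0.$$
Let $\mathcal P$ be the class of distributions satisfying the three assumptions, and let
$$\mathfrak R_n=\inf_{\hat f}\sup_{\rho\in\mathcal P}\mathbb E\|\mathcal L^{-a}(\hat f-f_H)\|_\rho^2,$$
where the infimum is over all estimators.

A positive operator $\mathcal T$ is *admissible* if it satisfies (1) and $0<\operatorname{tr}\mathcal T<\kappa^2$. For such an operator, $\mathcal P(\mathcal T)$ is the subclass with covariance $\mathcal T$, and $\mathfrak R_n(\mathcal T)$ is its minimax risk. An admissible sequence $\mathcal T_n$ is *least favourable* if $\mathfrak R_n(\mathcal T_n)/\mathfrak R_n\to1$.

### 4.2 Main Results

The first theorem turns the statistical question into the linear program (3).

**Theorem 4.1.** *Let $\lambda_n^*=\big(b\,\Gamma c_\gamma V_*/(2sR^2n)\big)^{1/(2\zeta+\gamma)}$.*

*1) As $n\to\infty$,*
$$\mathfrak R_n\sim m(\theta)\,R^{2(1-\theta)}\Big(\frac{\Gamma c_\gamma V_*}n\Big)^\theta .\tag{4}$$

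*2) Least favourable sequences exist. An admissible sequence $\mathcal T_n$ is least favourable if and only if every limit point of $\mu_{\mathcal T_n,\lambda_n^*}$ is an extremal spectrum.*

The second theorem describes the solutions, and is our main result.

**Theorem 4.2.**

*1) Extremal spectra exist. Each is a finite measure carried by a subset of $(1,\infty)$ with no finite accumulation point.*

*2) If $a=0$, the extremal spectrum is unique. It has*

- *exactly one level if $2\zeta+\gamma\ge1+\sqrt{1-\gamma}$;*
- *finitely many levels, and at least two, if $2\zeta+\gamma<1+\sqrt{1-\gamma}$ and $\zeta+\gamma>1$;*
- *infinitely many levels if $\zeta+\gamma\le1$.*

*3) If $a>0$, every extremal spectrum has finitely many levels. It is unique and has one level if $\zeta+a+\sqrt{12a\zeta}>1$, in particular if $a\ge1/5$.*

*4) An extremal spectrum with one level equals $m(\gamma)u_0^{-\gamma}\delta_{u_0}$, where $h_*(u_0)=\theta$. In that case*
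$$\mathfrak R_n\sim\frac{m(\gamma)^\theta}{m(\theta)}\,R^{2(1-\theta)}\Big(\frac{\Gamma c_\gamma}n\Big)^\theta .\tag{5}$$

All three phases already occur in the basic attainable case $\zeta=1/2$, $a=0$. There is one level for $\gamma\ge(\sqrt5-1)/2$, and there are infinitely many for $\gamma\le1/2$.

We next turn to individual algorithms.

**Theorem 4.3.** *For a filter with profile $h$, let $n^{1/(2\zeta+\gamma)}\lambda_n\to\ell\in[0,\infty]$. Then*
$$n^\theta\sup_{\rho\in\mathcal P}\mathbb E\|\mathcal L^{-a}(f^{\mathbf z}_{\lambda_n}-f_H)\|_\rho^2\longrightarrow R^2\beta(h)\,\ell^{2s}+\Gamma c_\gamma V(h)\,\ell^{-b},\tag{6}$$
*where the limit is $+\infty$ for $\ell\in\{0,\infty\}$. In Examples 3.1–3.3, $V(h)=m(\gamma)\max_uu^{-b}h(u)^2$.*

Call an algorithm *exactly minimax* if its worst-case risk is $(1+o(1))\mathfrak R_n$ for some deterministic choice of $\lambda_n$.

**Corollary 4.4.**

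*1) Ridge regression is exactly minimax if and only if $2\zeta+\gamma=2$, whatever the value of $a$.*

*2) Ridge regression iterated $l$ times is exactly minimax if and only if $l>s$ and $(1-s/l)^l=1-\theta$.*

*3) Gradient methods are exactly minimax if and only if $e^{-s}=1-\theta$. For $a=0$ this reads $\gamma=2\zeta/(e^\zeta-1)$.*

*4) Spectral cut-off is never exactly minimax. In the one-level phase, its best worst-case risk is asymptotic to $m(\theta)^2\,\mathfrak R_n\le4\,\mathfrak R_n$.*

**Remark 4.5 (Power laws are strictly easier).** Let $\mathcal T$ be admissible with $\mathcal N(\lambda)\sim c_\gamma\lambda^{-\gamma}$ as $\lambda\to0$, so that (1) is asymptotically an equality. By Lemma 5.1, $\mu_{\mathcal T,\lambda}$ converges to the power law. Lemma 5.5 for $h_*$, optimised over $\lambda$, then gives
$$\limsup_{n\to\infty}\frac{\mathfrak R_n(\mathcal T)}{\mathfrak R_n}\le\Big(\frac{\sin\pi\gamma}{\pi V_*}\cdot\frac{2s^2}{b(b+s)(b+2s)}\Big)^\theta<1 .$$
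The last inequality holds because the power law is not discrete. For $a=0$, $\zeta=1$, $\gamma=1/2$ the bound is below $0.66$. For fixed $a$ and $\zeta$, it tends to $0$ as $\gamma\to1$.

### 4.3 Discussions

We first compare with results on rates. Optimal rates under source and capacity conditions are proved in [1, 3, 4], and under embedding conditions in [5, 6]. For Gaussian designs, [7] shows that principal component regression is within a constant factor of every monotone filter on every instance. These results hold up to constants, so they neither identify the hardest spectrum nor separate rate-optimal algorithms in the worst case. Theorem 4.3 gives the exact worst-case form of the mean-square bound in [1]. It also shows that the residual constant $B$ of [1] costs exactly as much as extra noise of variance $B^2$.

We next compare with results on exact constants. The closest is Pinsker's theorem [2] for a given ellipsoid. The filter $h_*$ and the Gaussian prior argument used for Theorem 4.1 are his. Exact constants are also known for functional linear regression with unknown design [8] and for inner product kernels in large dimension [9]. Ridge regression is known to be asymptotically minimax over spheres for isotropic Gaussian designs [10]. In these works the spectrum is prescribed, whereas here it is the unknown of the problem. When the eigenvalues follow a given power law, a continuous profile must equal $h_*$ up to dilation to reach Pinsker's constant, so Parts 1)–3) of Corollary 4.4 have no counterpart there. The factor $4$ in Part 4) agrees with the fixed-design comparison in [11].

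For a fixed distribution, [12] finds the error of analytic spectral algorithms up to a factor $1+o_{\mathbb P}(1)$, assuming power-law eigenvalues and regular eigenfunctions. Exact losses of general profiles in two power-law models are derived in [13]. We need an upper bound that is uniform over all spectra, and Lemma 5.5 provides it without analyticity or conditions on the eigenfunctions.

The duality in Lemma 5.2 is of the classical Chebyshev–Markov type [14]. To our knowledge, the program (3) and its phases have not been studied before.

Our results are asymptotic, and $\lambda_n$ depends on the parameters of the class. We do not treat $2\zeta+\gamma\le1$, and we have no closed form for $V_*$ when there are several levels.

## 5 Proofs

Constants $C,c>0$ may change from line to line. They, and all $o(1)$ terms in upper bounds, are uniform over $\rho\in\mathcal P$.

### 5.1 Lemmas

*Deterministic Estimates*

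**Lemma 5.1.**

*1) $\mathcal M_\gamma$ is sequentially compact. If $v$ is continuous and $0\le v(u)\le C(u\wedge1)$, then $\mu\mapsto\int v\,d\mu$ is continuous on $\mathcal M_\gamma$, and its supremum is approached by finitely supported measures.*

*2) If $\mu\in\mathcal M_\gamma$, then $r^{-\gamma}$ times its image under $u\mapsto ru$ is in $\mathcal M_\gamma$. Hence $V(h(\cdot/r))=r^{-b}V(h)$.*

*3) $M\delta_u\in\mathcal M_\gamma$ if and only if $M\le m(\gamma)u^{-\gamma}$. For the largest $M$, the constraint is an equality only at $t=\gamma u/(1-\gamma)$.*

*Proof.* The constraint at $t$ gives
$$\mu([t,\infty))\le2t^{-\gamma},\qquad\int_{(0,t]}u\,d\mu\le2t^{1-\gamma}.\tag{7}$$
So masses are locally bounded, and the contributions to $\int v\,d\mu$ from near $0$ and $\infty$ are uniformly small. This gives compactness and continuity. Restricting $\mu$ to a compact interval and rounding down to a fine grid can only decrease $N_\mu$, which completes 1). Part 2) is a change of variables. Part 3) follows by maximising $t^\gamma u/(u+t)$ over $t$. ∎

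From now on $v(u)=u^{-2a}h_*(u)^2$.

**Lemma 5.2.** *There is a nonzero positive measure $\nu$ on $(0,\infty)$ with $\int t^{-\gamma}d\nu=V_*$ and*
$$\psi(u):=\int\frac u{u+t}\,d\nu(t)\ge v(u)\qquad(u>0).$$
*The set $Z=\{\psi=v\}$ lies in $(1,\infty)$ and has no finite accumulation point. Every extremal $\mu$ is carried by $Z$, and*
$$\psi'=v'\ \text{ on }Z,\qquad N_\mu(t)=t^{-\gamma}\ \text{ and }\ tN_\mu'(t)=-\gamma N_\mu(t)\ \text{ on }\operatorname{supp}\nu.\tag{8}$$

*Proof.* For $f\in C_0(0,\infty)$, let $\Phi(f)$ be the supremum of $\int v\,d\mu$ over finitely supported $\mu\ge0$ with $t^\gamma N_\mu(t)\le1+f(t)$ for all $t$. This function is concave and non-decreasing. By scaling, $|\Phi(f)-V_*|\le V_*\|f\|_\infty$ when $\|f\|_\infty\le1$.

The Hahn–Banach and Riesz theorems give a finite measure $\nu_1$ with $\Phi(f)\le V_*+\int f\,d\nu_1$ for all $f$. Monotonicity makes $\nu_1$ positive, and the scaling bound makes its mass at most $V_*$. Put $d\nu=t^\gamma d\nu_1$. Taking $f(t)=Mt^\gamma u/(u+t)$ and $\mu=M\delta_u$ gives $Mv(u)\le V_*+M\psi(u)$. Letting $M\to\infty$ gives $v\le\psi$.

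An extremal $\mu$ exists by Lemma 5.1, and any such $\mu$ satisfies
$$V_*=\int v\,d\mu\le\int\psi\,d\mu=\int N_\mu\,d\nu\le\int t^{-\gamma}d\nu\le V_*.$$
Equality throughout gives the two statements on supports. The derivative conditions hold because both inequalities touch at interior points.

Finally, $\psi>0=v$ on $(0,1]$. The function $\psi(u)-u^{-2a}(1-u^{-s})^2$ is analytic on $(0,\infty)$ and nonzero at $1$, so its zeros are isolated. ∎

**Lemma 5.3.** *Let $h$ be a profile, $u_0>0$, $t_0=\gamma u_0/(1-\gamma)$, and $F(u)=u^{-2a}h(u)^2(1+t_0/u)$. Suppose that $F(u)<F(u_0)$ for all $u\ne u_0$. Then*
$$V(h)=m(\gamma)u_0^{-b}h(u_0)^2,$$
*and the only maximiser is $m(\gamma)u_0^{-\gamma}\delta_{u_0}$. The hypothesis holds in the following cases:*

*(a) $h$ is the cut-off profile and $u_0=1$;*

*(b) $h$ is as in Example 3.2 or 3.3, and $u_0$ is a critical point of $u^{-b}h(u)^2$;*

*(c) $h=h_*$ and $h_*(u_0)=\theta$, provided that $\zeta+a+\sqrt{12a\zeta}>1$, or that $a=0$ and $\theta^2\ge1-\gamma$.*

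*Proof.* For $\mu\in\mathcal M_\gamma$,
$$\int u^{-2a}h^2d\mu\le F(u_0)N_\mu(t_0)\le F(u_0)t_0^{-\gamma}=m(\gamma)u_0^{-b}h(u_0)^2.$$
Lemma 5.1(3) identifies the case of equality. Case (a) is immediate.

For (b) and (c), let a dot denote $d/d\log u$, and put $\varrho=\dot h/h$ and $p=t_0/(u+t_0)$. Where $h>0$, the first two derivatives of $\log F$ are
$$2\varrho-2a-p\qquad\text{and}\qquad 2\dot\varrho+p(1-p).$$
In both cases $2\varrho(u_0)=b$ and $p(u_0)=\gamma$, so $u_0$ is critical for $F$. If all critical points are strict local maxima, then $u_0$ is the only one, and the hypothesis follows.

(b) The function $k(u)=u/h(u)$ is convex. Indeed, in Example 3.3, $k(u)=u+1/S(1+u)$ with $S(x)=\sum_{j=0}^{l-1}x^j$. For $x\ge1$ we have $xS'\ge(l-1)S/2$ and $xS''\le(l-1)S'$. Hence $SS''\le2S'^2$, which says that $1/S$ is convex. Example 3.2 is the limit of $l\,k(u/l)$ as $l\to\infty$.

It follows that $\dot\varrho=-\varrho(1-\varrho)-u^2k''/k\le-\varrho(1-\varrho)$. At a critical point $p/2\le\varrho\le(1+p)/2$, so
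$$2\varrho(1-\varrho)\ge\min\{p(1-p/2),\,(1-p^2)/2\}>p(1-p).$$
Thus the second derivative is negative there.

(c) On $(1,\infty)$ we have $\dot\varrho=-\varrho(s+\varrho)$. At a critical point, the second derivative therefore equals
$$-\big[\tfrac32p^2+(\zeta+a-1)p+2a\zeta\big]\le-p\big(\zeta+a+\sqrt{12a\zeta}-1\big).$$
This settles the first alternative.

In the second alternative, $\theta=1-\gamma/(2\zeta+\gamma)$, so
$$\theta^2\ge1-\gamma\iff2\zeta+\gamma\ge1+\sqrt{1-\gamma}.\tag{9}$$
This implies $\gamma>1-\zeta$. Put $p_1=\frac23(1-\zeta)$, so that $p(u_0)>p_1$. Critical points with $p>p_1$ are strict maxima, those with $p<p_1$ are strict minima, and $p$ decreases in $u$.

Suppose that $F(u')\ge F(u_0)$ for some $u'\ne u_0$. There is a local minimum between the two points, and it has $p\le p_1$. So $u'$ lies to its right. Since $F(\infty)=1\le\theta^2/(1-\gamma)=F(u_0)$, there is also a local maximum to its right. That maximum has $p<p_1$, a contradiction. ∎

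*Probabilistic Estimates*

In the next two lemmas, $\lambda\asymp n^{-1/(2\zeta+\gamma)}$, $\epsilon=1/\log n$, $A=\mathcal T/\lambda$ and $\hat A=\mathcal T_{\mathbf x}/\lambda$.

**Lemma 5.4.** *There are events $\Omega$ such that $\max_i\mathbb P(\Omega^c\,|\,x_i,y_i)$ decays faster than every power of $n$, and the following hold uniformly on $\Omega$.*

*1) $\|(\hat A+r)^{-p}(A+r)^p-I\|=o(1)$ for $r\in\{\epsilon,1\}$ and each fixed $p\in[-\frac12,\frac12]$.*

*2) $\|\varphi(\hat A)-\varphi(A)\|=o(1)$ for each $\varphi$ continuous on $[0,\infty]$.*

*Proof.* We use the following case of the Bernstein inequality in [15]. If $X_i$ are i.i.d. centred symmetric matrices with $\|X_i\|\le K$, $\|\mathbb EX_i^2\|\le K$ and $\operatorname{tr}\mathbb EX_i^2\le K^2$, then
$$\mathbb P\Big(\Big\|\frac1n\sum_iX_i\Big\|>\sqrt{\frac{2Kt}n}+\frac{Kt}{3n}\Big)\le\frac{2Kt}{e^t-t-1}.$$
It extends to $H$ by finite-dimensional compression. Apply it with
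$$X_i=(\mathcal T+\epsilon\lambda)^{-1/2}(x_i\otimes x_i-\mathcal T)(\mathcal T+\epsilon\lambda)^{-1/2},\qquad K=\frac{\kappa^2}{\epsilon\lambda},\qquad t=\log^2n.$$
Let $\Omega=\{\|n^{-1}\sum X_i\|\le\eta_n\}$ with $\eta_n=3\sqrt{K/n}\,\log n$. Since $2\zeta+\gamma>1$, $\eta_n$ decays polynomially. Replacing one input by an independent copy changes the norm by at most $K/n$, which gives the conditional probability bound.

Put $P=A+r$ and $\hat P=\hat A+r$. Their spectra lie in $[\epsilon,M]$ with $M=1+\kappa^2/\lambda$, and $\|P^{-1/2}(\hat P-P)P^{-1/2}\|\le\eta_n$ on $\Omega$. For $0<p\le1/2$,
$$\hat P^{-p}P^p-I=\frac{\sin\pi p}\pi\int_0^\infty t^{-p}(\hat P+t)^{-1}(P-\hat P)(P+t)^{-1}P^p\,dt.$$
The integrand has norm at most
$$C\eta_nt^{-p}\,\|(\hat P+t)^{-1}\hat P^{1/2}\|\,\|P^{1/2+p}(P+t)^{-1}\|\le C\eta_nt^{-p}\min\{(\epsilon+t)^{p-1},M^{1+p}t^{-2}\}.$$
Its integral is $O(\eta_n\log n)=o(1)$. Negative $p$ follow by taking inverses and adjoints.

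For 2), the resolvent identity gives $\|(\hat A+1)^{-1}-(A+1)^{-1}\|\le C\eta_n$, and $\varphi$ is a uniform limit of polynomials in $(1+u)^{-1}$. ∎

**Lemma 5.5.** *Consider a filter with profile $h$. Let $\bar h=h$, except for the cut-off, where $\bar h\ge h$ is any continuous profile. Then, uniformly over $\mathcal P$,*
$$\mathbb E\|\mathcal L^{-a}(f^{\mathbf z}_\lambda-f_H)\|_\rho^2\le R^2\beta(h)\lambda^{2s}+\frac{\Gamma c_\gamma}{n\lambda^b}\int u^{-2a}\bar h^2\,d\mu_{\mathcal T,\lambda}+o(\lambda^{2s}).$$

*Proof.* The loss is at most $C+C\lambda^{-2}n^{-1}\sum_iy_i^2\|x_i\|^2$, and $\mathbb E[y^2\|x\|^2]\le C$. By Lemma 5.4, $\Omega^c$ contributes $o(\lambda^{2s})$. We now work on $\Omega$, and call a term *negligible* if its mean square on $\Omega$ tends to zero.

*Decomposition.* Write $\mathcal S_\rho=U\mathcal T^{1/2}$ in polar form. Then $f_H=U\mathcal T^\zeta\omega_0$ with $\|\omega_0\|\le R$. Let $p=\zeta-\frac12$ and
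$$\omega=(\mathcal T+\epsilon\lambda)^p\omega_0\ \text{ if }\zeta\le1,\qquad\omega=\mathcal T^p\omega_0\ \text{ if }\zeta>1.$$
The remainder $f_1=f_H-\mathcal S_\rho\omega$ satisfies
$$\|\mathcal L^{-\alpha}f_1\|_\rho\le C(\epsilon\lambda)^{\zeta-\alpha},\qquad\alpha\in\{0,a\}.\tag{10}$$
Indeed, $f_1=0$ for $\zeta>1$, while $u^{-\alpha}|u^\zeta-u^{1/2}(u+1)^p|$ is bounded for $\zeta\le1$. By (10) and Lemma 5.4(1),
$$\lambda^{-s}\|\mathcal L^{-a}(f^{\mathbf z}_\lambda-f_H)\|_\rho\le(1+o(1))\|Y\|+o(1),\qquad Y=\lambda^{-p}(\hat A+\epsilon)^{\frac12-a}(\omega^{\mathbf z}_\lambda-\omega).$$

Put $\mathbf f_1=(f_1(x_i))_i$ and
$$\Xi=\lambda^{-p-1}(A+1)^{-1/2}\,\frac1n\sum_i(y_i-f_H(x_i))x_i .$$
This vector is centred, and Assumptions 1 and 2 give
$$\mathbb E[\Xi\otimes\Xi]\preceq\frac\Gamma{n\lambda^{2\zeta}}A(A+1)^{-1}.\tag{11}$$
In particular, $\mathbb E\|\Xi\|^2\le C$ by (1). The definition of the algorithm gives
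$$Y=(\hat A+\epsilon)^{\frac12-a}\Big[-\big(I-\hat Ag_\lambda(\hat A)\big)\lambda^{-p}\omega+g_\lambda(\hat A)(A+1)^{1/2}\Xi+\lambda^{-p-1}g_\lambda(\hat A)\mathcal S_{\mathbf x}^*\mathbf f_1\Big].$$

*The three terms.* Define the bounded functions
$$\chi_1(u)=u^s(1-h(u)),\qquad\chi_2(u)=u^{\frac12-a}(1+u)^{\frac12}g(u).$$
The third term of $Y$ has norm at most $C\lambda^{-\zeta}(n^{-1}\sum_if_1(x_i)^2)^{1/2}$, so it is negligible by (10). By (2) and Lemma 5.4(1), the second differs negligibly from $\chi_2(\hat A)\Xi$. For the same reasons, the first differs negligibly from $-\chi_1(\hat A)\omega_0$ when $\zeta\le1$.

When $\zeta>1$, the last statement follows once $\|A^p-\hat A^p\|$ is shown to be negligible. We have $\mathbb E\|\mathcal T-\mathcal T_{\mathbf x}\|_{HS}^2\le\kappa^4/n$, and we use two standard inequalities [16, 17]:
$$\|\mathcal T^p-\mathcal T_{\mathbf x}^p\|\le\|\mathcal T-\mathcal T_{\mathbf x}\|^p\quad(p\le1),\qquad\|\mathcal T^p-\mathcal T_{\mathbf x}^p\|_{HS}\le p\kappa^{2p-2}\|\mathcal T-\mathcal T_{\mathbf x}\|_{HS}\quad(p>1).$$
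They bound the mean square of $\|A^p-\hat A^p\|$ by $C(n\lambda^2)^{-p}$ and $C(n\lambda^{2p})^{-1}$, respectively. Both tend to zero.

*Conclusion.* Define $\bar\chi_2$ from $\bar h$ as $\chi_2$ is defined from $h$. The functions $\chi_1\chi_2$ and $\bar\chi_2^2$ are continuous on $[0,\infty]$; for the cut-off, $\chi_1\chi_2=0$. Lemma 5.4(2) gives
$$\|\chi_2(\hat A)\Xi-\chi_1(\hat A)\omega_0\|^2\le R^2\beta(h)-2\langle(\chi_1\chi_2)(A)\omega_0,\Xi\rangle+\langle\bar\chi_2^2(A)\Xi,\Xi\rangle+o(1)(1+\|\Xi\|^2).$$
By (11), the cross term has mean square $O(\lambda^\gamma)$. The quadratic term is nonnegative, and its expectation is at most $\Gamma c_\gamma n^{-1}\lambda^{-2\zeta-\gamma}\int u^{-2a}\bar h^2d\mu_{\mathcal T,\lambda}$. Multiplying by $\lambda^{2s}$ finishes the proof. ∎

For lower bounds we use a diagonal design. Let $\mathcal T$ be admissible, with eigenpairs $(\sigma_j,e_j)$, and put
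$$x=\xi\sqrt{\operatorname{tr}\mathcal T}\,e_J,\qquad\mathbb P(J=j)=\sigma_j/\operatorname{tr}\mathcal T.$$
Here $\xi$ is independent of $J$, symmetric and atomless, with $\mathbb E\xi^2=1$ and $\xi^2\le\kappa^2/\operatorname{tr}\mathcal T$. The covariance is $\mathcal T$, and $\varphi_j=\sigma_j^{-1/2}\langle e_j,\cdot\rangle$ are orthonormal eigenfunctions of $\mathcal L$. The operator $\mathcal T_{\mathbf x}$ is diagonal, with entries $\sigma_jq_j$, where
$$\mathbb Eq_j=1,\qquad\operatorname{Var}q_j\le\kappa^2/(n\sigma_j).\tag{12}$$

**Lemma 5.6.** *Let $f=\sum_j\alpha_j\varphi_j$ be a finite sum with $\sum_j\sigma_j^{-2\zeta}\alpha_j^2\le R^2$. For every estimator, the worst-case risk over $\mathcal P(\mathcal T)$ is at least its risk under the diagonal design with $y=f(x)+N(0,\Gamma)$.*

*Proof.* If $B=0$, this distribution belongs to $\mathcal P(\mathcal T)$. Otherwise fix $0<B'<B$ and divide the range of $|\xi|$ into $M$ equiprobable cells. Let $z(|\xi|)$ take an independent standard Gaussian value on each cell. Given $z$, let
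$$y=f(x)+B'z(|\xi|)+N(0,Q^2).$$
The added function is even in $x$, so $f_H=f$. The first condition of Assumption 2 reads $B'^2\,\mathbb E_\xi[z^2\xi^2]\le B^2$. It holds with probability tending to one as $M\to\infty$.

With probability at least $1-n^2/M$, the inputs occupy distinct cells. So the law of the sample, averaged over $z$, is within $n^2/M$ in total variation of the model with noise $N(0,Q^2+B'^2)$. Truncate the loss, let $M\to\infty$ and then $B'\to B$, and remove the truncation by monotone convergence. ∎

### 5.2 Proof of Main Results

**Proof of Theorem 4.1.** Put $\lambda=\lambda_n^*$. We have $\beta(h_*)=1$, and the right side of (4) equals
$$r_n:=R^2\lambda^{2s}+\frac{\Gamma c_\gamma V_*}{n\lambda^b}=\frac{\Gamma c_\gamma V_*}{\theta\,n\lambda^b}.$$
Lemma 5.5 gives $\mathfrak R_n\le(1+o(1))r_n$.

Let $\mu_{\mathcal T_n,\lambda}\to\mu$ along a subsequence. If $\mu$ is not extremal, Lemmas 5.1 and 5.5 give $\limsup\mathfrak R_n(\mathcal T_n)/r_n<1$ along it. We now show that the ratio tends to $1$ if $\mu$ is extremal.

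By Lemma 5.1(2), $r\mapsto r^{-\gamma}\int v(ru)\,d\mu(u)$ is maximal at $r=1$. Differentiating gives
$$\int u^{-2a-s}h_*\,d\mu=\frac{bV_*}{2s},\qquad\text{and hence}\qquad\int u^{-2a}h_*\,d\mu=\frac{V_*}\theta.\tag{13}$$
Let $\chi\ge0$ be continuous with compact support and $\max\chi<1$. Put $w(u)=\chi(u)(u^s-1)_+$. In the Gaussian model of Lemma 5.6, draw independent coefficients $\alpha_j\sim N(0,\Gamma w(\sigma_j/\lambda)/n)$. Only finitely many are nonzero, and we restrict the loss to these coordinates.

Let $G=\sum_j\sigma_j^{-2\zeta}\alpha_j^2$. By (13) and the choice of $\lambda$,
$$\lim\mathbb EG=\frac{2sR^2}{bV_*}\int\chi\,u^{-2a-s}h_*\,d\mu<R^2,\qquad\operatorname{Var}G=O(\lambda^\gamma).$$
Project the estimated coefficients onto the ellipsoid $\{G\le R^2\}$, in the norm of the loss. This does not increase the loss when $G\le R^2$, and it makes the loss at most $C\lambda^{2s}(R^2+G)$ in all cases. So the event $G>R^2$ contributes $o(r_n)$, and $\mathfrak R_n(\mathcal T_n)$ is at least the Bayes risk minus $o(r_n)$.

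The posterior variance of $\alpha_j$ is $(\Gamma/n)(1/w(\sigma_j/\lambda)+q_j)^{-1}$. By Jensen's inequality and (12), the Bayes risk is at least
$$\frac{\Gamma c_\gamma}{n\lambda^b}\Big(\int u^{-2a}\frac w{1+w}\,d\mu+o(1)\Big).$$
As $\chi\uparrow1$, we have $w/(1+w)\uparrow h_*$. Now (13) gives $\liminf\mathfrak R_n(\mathcal T_n)/r_n\ge1$.

It remains to construct a sequence converging to an extremal $\mu$, which is discrete by Lemma 5.2. For each level $u\le\log n$, give $\mathcal T_n$ the eigenvalue $u\lambda$ with multiplicity $\lfloor c_\gamma\lambda^{-\gamma}\mu(\{u\})\rfloor$. Then $\mu_{\mathcal T_n,\lambda}\le\mu$ and $\mu_{\mathcal T_n,\lambda}\to\mu$. Also $\operatorname{tr}\mathcal T_n\to0$ by (7), so $\mathcal T_n$ is eventually admissible. This proves (4), and Part 2) follows by compactness. ∎

**Proof of Theorem 4.2.** Part 1) follows from Lemmas 5.1 and 5.2 and (7). If $a>0$, then $v$ vanishes at infinity while $\psi$ increases, so $Z$ is finite. Together with Lemma 5.3(c) and $\zeta>a$, this gives Part 3).

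By Lemma 5.1(3), a single level must maximise $u^{-b}h_*(u)^2$. Thus $h_*(u_0)=\theta$ and $V_*=m(\gamma)\theta^2(1-\theta)^{b/s}$. Hence $V_*^\theta=m(\gamma)^\theta/m(\theta)^2$, which proves Part 4).

For Part 2), let $a=0$. If (9) holds, Lemma 5.3(c) applies. Assume from now on that (9) fails, so that $2\zeta+\gamma<2$. Fix an extremal $\mu$ and write $N=N_\mu$.

The total mass $|\nu|=\psi(\infty)$ is at least $1$, because $\psi\ge v$. If $\mu$ has infinitely many levels, then $|\nu|=1$. Otherwise $t^\gamma N(t)$ vanishes at $0$ and $\infty$, so $\nu$ has compact support by (8). In both cases $\nu$ is finite.

*Step 1: there are at least two levels.* With one level, (8) and Lemma 5.1(3) force $\nu=|\nu|\delta_{t_0}$, where $t_0=\gamma u_0/(1-\gamma)$. Then $\theta^2=\psi(u_0)=|\nu|(1-\gamma)\ge1-\gamma$, which we have excluded.

*Step 2: finitely many levels imply $\zeta+\gamma>1$.* Let $P$ be the probability measure proportional to $\frac{ut}{u+t}\,d\mu(u)\,d\nu(t)$. By (8),
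$$\mathbb E_P\Big[\frac t{u+t}\,\Big|\,t\Big]=-\frac{tN'(t)}{N(t)}=\gamma,$$
$$\mathbb E_P\Big[\frac u{u+t}\,\Big|\,u\Big]=\frac{u\psi'(u)}{|\nu|-\psi(u)}\le\frac{uv'(u)}{1-v(u)}=\zeta\,\frac{2-2u^{-\zeta}}{2-u^{-\zeta}}<\zeta.$$
Taking expectations and adding gives $1<\zeta+\gamma$.

*Step 3: uniqueness.* Define, for all $u>0$,
$$W(u)=u\big[\psi(u)-(1-u^{-\zeta})^2\big]=(|\nu|-1)u+2u^{1-\zeta}-u^{1-2\zeta}-\int\frac{ut}{u+t}\,d\nu(t).$$
Both $W$ and $W'$ vanish on $Z$. The bracket increases on $(0,1]$ from $-\infty$ to $\psi(1)>0$. So $W$ has one further zero $u_*\in(0,1)$, and $W(u)/(u-u_*)\ge0$ for all $u\ne u_*$.

We use the identity
$$\frac{u^r-u'^r}{u-u'}=\frac{\sin\pi r}\pi\int_0^\infty\frac{t^r\,dt}{(u+t)(u'+t)},\qquad|r|<1.\tag{14}$$
It gives the first two divided differences of $W$, with repeated nodes allowed:
$$W[u,u']=|\nu|-1+\int\frac{d\tau(t)}{(u+t)(u'+t)},\qquad W[z,u,u']=-\int\frac{d\tau(t)}{(z+t)(u+t)(u'+t)}.\tag{15}$$
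Here
$$d\tau=k(t)\,dt-t^2d\nu,\qquad k(t)=\frac{2\sin\pi\zeta}\pi\,t^{1-\zeta}\big(1-t^{-\zeta}\cos\pi\zeta\big),$$
and $\int(1+t)^{-2}d|\tau|<\infty$. With $t_*=(\cos\pi\zeta)_+^{1/\zeta}<1$, we have $k(t)(t-t_*)>0$ for all positive $t\ne t_*$.

Let $\mu'$ also be extremal, and pick $t_1\in\operatorname{supp}\nu$. By (8), $N_\mu-N_{\mu'}$ vanishes to second order on $\operatorname{supp}\nu$. Therefore
$$D(t):=\frac{N_\mu(t)-N_{\mu'}(t)}{t-t_1}=\sum_{u\in Z}\frac{d_u}{u+t},\qquad d_u=\frac{u\,(\mu'-\mu)(\{u\})}{u+t_1},$$
vanishes on $\operatorname{supp}\nu$, and $\sum|d_u|<\infty$.

For $u,u'\in Z$ we have $W[u,u']=W[u_*,u,u']=0$. Summing (15) against $d_ud_{u'}$ gives
$$\int D^2k\,dt=-(|\nu|-1)\Big(\sum_ud_u\Big)^2\le0,\qquad\int\frac{D^2k}{t+u_*}\,dt=0.$$
Hence $\int D^2k\,\frac{t-t_*}{t+u_*}\,dt\le0$. This forces $D=0$, so $\mu=\mu'$.

*Step 4: $\zeta+\gamma>1$ implies finitely many levels.* Put $q=\zeta+\gamma-1>0$, and note that $q+\zeta<1$. Suppose that there are infinitely many levels. Then $|\nu|=1$ and
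$$N_\nu(u)=1-\psi(u)\le1-v(u)\le2u^{-\zeta},$$
so $\nu/2\in\mathcal M_\zeta$. The support of $\nu$ is unbounded, since otherwise $1-\psi(u)=O(1/u)$ could not equal $1-v(u)$ at arbitrarily large $u$.

Let $\Delta(t)=1-t^\gamma N(t)\in[0,1]$ be the slack in the constraint. We will show that it tends to zero on certain large scales, and that this contradicts an integral inequality.

*(i) A nonnegative transform of $\Delta'$.* Define
$$\Pi(z)=\int\frac{u(\gamma u+(1-\gamma)z)}{(z-u)^2}\,d\mu(u)=\int u\Big[\frac u{(z-u)^2}+\frac{1-\gamma}{z-u}\Big]d\mu(u).$$
For $t>0$, and for $z>0$ outside $Z$,
$$\Pi(-t)=-t^{1-\gamma}\Delta'(t),\qquad|\Pi(-t)|\le N(t)\le2\wedge t^{-\gamma},\qquad\Pi(z)\ge cN(z).\tag{16}$$
By (8), $\Delta=\Delta'=0$ on $\operatorname{supp}\nu$.

For $u\in Z$ we have $W(z)/(z-u)=W[z,u]$ and $W(z)/(z-u)^2=W[z,u,u]$. So (15) gives
$$W(z)\Pi(z)=-\int\frac{\Pi(-t)}{z+t}\,d\tau(t)=\int_0^\infty\frac{t^{1-\gamma}k(t)\Delta'(t)}{z+t}\,dt.$$
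Fubini's theorem applies because $\int N(t)(z+t)^{-1}d|\tau|<\infty$. This follows from $\zeta+\gamma>1$ and $\nu([t,\infty))\le4t^{-\zeta}$.

The left side vanishes at $z=u_*$, so $M(t)=t^{1-\gamma}k(t)\Delta'(t)/(t+u_*)$ has integral zero. It follows that
$$0\le\Psi(z):=\frac{W(z)\Pi(z)}{z-u_*}=-\int_0^\infty\frac{M(t)}{z+t}\,dt=\int_0^\infty\frac{M(t)(t-t_*)}{(z+t_*)(z+t)}\,dt.\tag{17}$$

*(ii) A test function.* Put
$$\Theta(t)=t^q-t_*^q\quad(\zeta\le\tfrac12),\qquad\Theta(t)=\big(t^{-q}+|\cos\pi\zeta|\,t^{-q-\zeta}\big)^{-1}\quad(\zeta>\tfrac12).$$
In both cases,
$$\Theta(t)=\int_0^\infty\frac{(t-t_*)\,w(z)}{(z+t_*)(z+t)}\,dz,\qquad0<w(z)\le Cz^q,\qquad w(z)\sim\frac{\sin\pi q}\pi z^q\quad(z\to\infty).$$
For $\zeta\le\frac12$ this is (14). For $\zeta>\frac12$ we have $t_*=0$, and $\Theta$ is the reciprocal of a Stieltjes function. It is therefore a complete Bernstein function [18, Theorem 7.3]. Since $\Theta(0)=0$ and $\Theta(t)=o(t)$ at infinity, its representation has the stated form with $w(z)=\pi^{-1}\operatorname{Im}\Theta(-z+i0)$. The bounds on $w$ can be read off from this formula.

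Let $\Lambda(t)=t^{1-\gamma}k(t)\Theta(t)/(t+u_*)$. Up to a positive constant, it equals
$$\frac t{t+u_*}\Big(1-\big(\tfrac{t_*}t\big)^\zeta\Big)\Big(1-\big(\tfrac{t_*}t\big)^q\Big)$$
in both cases. So $\Lambda$ is nonnegative and bounded, vanishes at $t_*$, and increases strictly on $[t_*,\infty)$.

Let $\phi_X(t)$ be the mass of $[0,X]$ under the probability density proportional to $w(z)/((z+t_*)(z+t))$. These densities have monotone likelihood ratios, so $\phi_X$ decreases in $t$. Also $\phi_X(t)=O(t^{-q})$ as $t\to\infty$, and $\phi_X(t)\uparrow1$ as $X\to\infty$. By (16), (17) and Fubini's theorem,
$$J(X):=\int_0^X\Psi w\,dz=\int_0^\infty\Delta'\Lambda\,\phi_X\,dt.$$
If $t_*>0$, then $\zeta<\frac12<\gamma$. All levels exceed $1$, so $\Pi(-t)\ge0$ and $\Delta'\le0$ on $(0,t_*)$. Discarding this interval and integrating by parts gives
$$0\le J(X)\le-\int_{t_*}^\infty\Delta\,\phi_X\,d\Lambda+\|\Lambda\|_\infty\int_{t_*}^\infty\Delta\,|d\phi_X|.\tag{18}$$
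In particular, $J$ is bounded. It is non-decreasing, so $J(2X)-J(X)\to0$.

*(iii) The slack vanishes on large scales.* Let $X\to\infty$ within $\operatorname{supp}\nu$. On $[X,2X]$ we have $N\ge N(X)/2=X^{-\gamma}/2$. By (16), $\Psi w\ge cX^{\zeta-1}(\psi-v)$ there. With $\nu_X(\cdot)=X^\zeta\nu(X\,\cdot)$, it follows that
$$\int_1^2X^\zeta(\psi-v)(Xy)\,dy=\int_1^2\big[2y^{-\zeta}-X^{-\zeta}y^{-2\zeta}-N_{\nu_X}(y)\big]dy\longrightarrow0.$$
Apply Lemma 5.1 to $\nu_X/2\in\mathcal M_\zeta$. Every limit point of $\nu_X$ has transform $2y^{-\zeta}$ on $[1,2]$, hence everywhere by analyticity. It is therefore a power law, which has full support.

So $\operatorname{supp}\nu_X$ becomes dense in every compact subinterval of $(0,\infty)$. The function $\Delta(X\,\cdot)$ vanishes on this support, and $|t\Delta'(t)|\le1$ by (16). Thus $\Delta(Xy)\to0$ locally uniformly in $y>0$.

*(iv) The contradiction.* By dominated convergence,
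$$\phi_X(Xy)\longrightarrow\int_0^1\frac{z^{q-1}}{z+y}\,dz\Big/\int_0^\infty\frac{z^{q-1}}{z+y}\,dz.$$
This limit tends to $1$ as $y\to0$ and to $0$ as $y\to\infty$. For $r>1$, the last integral in (18) is at most
$$1-\phi_X(X/r)+\phi_X(rX)+\sup_{1/r\le y\le r}\Delta(Xy).$$
Letting $X\to\infty$ within $\operatorname{supp}\nu$, and then $r\to\infty$, shows that this integral tends to zero. So (18) gives $\int_{t_*}^\infty\Delta\,d\Lambda\le0$. Then $\Delta\equiv0$ by analyticity, which contradicts $\Delta(0+)=1$. ∎

**Proof of Theorem 4.3.** For $0<\ell<\infty$, the upper bound follows from Lemma 5.5. For the cut-off, choose $\bar h\le\mathbf 1_{[r,\infty)}$, use Lemma 5.1(2), and let $r\uparrow1$.

For the lower bound, put $\bar\lambda=n^{-1/(2\zeta+\gamma)}$ and $h^{(\ell)}(u)=h(u/\ell)$, with $h^{(0)}\equiv1$ and $h^{(\infty)}\equiv0$. By Definition 3.1, $\bar\lambda u_n\mathcal G_{\lambda_n}(\bar\lambda u_n)\to h^{(\ell)}(u)$ whenever $u_n$ tends to a continuity point $u>0$ of $h^{(\ell)}$.

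Take a continuity point $u_1$, a measure $\mu\in\mathcal M_\gamma$ on finitely many continuity points, and $0<r<1$. For each atom $u$, give $\mathcal T_n$ the eigenvalue $u\bar\lambda$ with multiplicity $\lfloor rc_\gamma\bar\lambda^{-\gamma}\mu(\{u\})\rfloor$. Add one eigenvalue $\sigma_1=u_1\bar\lambda$. Since $\sigma_1/(\sigma_1+t)\le(\sigma_1/t)^\gamma$, the operator $\mathcal T_n$ is admissible for large $n$.

Apply Lemma 5.6 with $f=R\sigma_1^\zeta\varphi_1$, and put $\hat h_j=\sigma_jq_j\,\mathcal G_{\lambda_n}(\sigma_jq_j)$. Given the inputs, the $j$-th estimated coefficient has mean $\hat h_j\alpha_j$. Its variance is $\Gamma\hat h_j^2/(nq_j)$ when $q_j>0$. By (12) and Fatou's lemma, the lower limit of the left side of (6) is at least
$$R^2u_1^{2s}\big(1-h^{(\ell)}(u_1)\big)^2+r\,\Gamma c_\gamma\int u^{-2a}h^{(\ell)}(u)^2d\mu.$$
The supremum over $u_1$, $\mu$ and $r$ is the right side of (6), by Lemma 5.1. For the cut-off, use Lemma 5.3(a) and a single atom just above the jump.

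The formula for $V(h)$ follows from Lemma 5.3(a),(b), with $u_0$ a maximiser of $u^{-b}h(u)^2$. ∎

**Proof of Corollary 4.4.** Minimising (6) over $\ell$, the best limiting ratio of the worst-case risk to $\mathfrak R_n$ is
$$\beta(h)^{1-\theta}\big(V(h)/V_*\big)^\theta.$$
This is invariant under dilations of $h$, so we normalise $\beta(h)=1$. Then $h\ge h_*$ in Examples 3.1–3.3, and exact minimaxity means $V(h)=V_*$. This forces $h=h_*$ at every level of an extremal spectrum.

The cut-off exceeds $h_*$ throughout $(1,\infty)$, so it is never exactly minimax. Its variance constant is $m(\gamma)$, and comparison with (5) gives Part 4).

For iterated ridge regression with $l>s$, and for gradient methods, $u^s(1-h(u))$ has a unique maximiser $u_1$. There $1-h(u_1)$ equals $(1-s/l)^l$ and $e^{-s}$, respectively. After normalisation, $u_1$ is the only point of $(1,\infty)$ where $h=h_*$. So exact minimaxity requires a single level at $u_1$, and Theorem 4.2(4) gives $h(u_1)=\theta$.

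Conversely, suppose that $h(u_1)=\theta$. Then $u_1$ is a critical point of $u^{-b}h_*^2$. Since $h$ is tangent to $h_*$ at $u_1$, it is also a critical point of $u^{-b}h^2$. Lemmas 5.3(b) and 5.1(3) give
$$V(h)=m(\gamma)u_1^{-b}h_*(u_1)^2\le V_*,$$
so the algorithm is exactly minimax.

If $l=s$, then $h$ never touches $h_*$ on $(1,\infty)$. If $l<s$, then $\beta(h)=\infty$. The lower bound in Theorem 4.3 did not use the finiteness of $\beta(h)$, so the ratio diverges in that case. This proves Parts 2) and 3).

For $l=1$ the condition is $s=\theta$, that is, $2\zeta+\gamma=2$. ∎
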